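# Cause and Effect from a Nearly Empty Table: The Sample Complexity of the Uniform Channel Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *uniform channel model* (UCM) orients a pair of categorical variables by asking in which direction the conditional distributions are permutations of one another. We determine how many observations this takes. Suppose each variable has at most $k$ categories, and express the *independence of cause and mechanism* as a small random perturbation of an otherwise arbitrary cause distribution. We prove that $\Theta(k^{7/4})$ samples are necessary and sufficient. The direction can therefore be found while almost all cells of a $k\times k$ contingency table are empty. The upper bound holds for every uniform channel, including all discrete additive noise models, provided the joint distribution stays away from independence and from the cause being a function of the effect. It is attained by a linear-time test that fits no model, is valid at every sample size, and is unlikely to select the wrong direction even when the UCM is false. The lower bound holds for all procedures. If the perturbation is replaced by the assumption that the reverse model fits badly, the exponent can be arbitrarily close to $2$.

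## 1. Introduction

Observations of two dependent variables do not by themselves reveal which is the cause. The usual remedy is to restrict the mechanism and show that the restriction rarely holds in both directions. *Additive noise models* (ANM) do this for real variables (Hoyer et al., 2008) and for integer or cyclic ones (Peters et al., 2011). The underlying principle is the *independence of cause and mechanism* (ICM): the distribution of the cause is not tuned to the mechanism that acts on it (Janzing and Schölkopf, 2010).

For unordered categories, there are criteria based on distance correlation (Liu and Chan, 2016), exogenous entropy (Kocaoglu et al., 2017), compact hidden representations (Cai et al., 2018), and ordinal regression after relabeling (Ni, 2022). Figueiredo and Oliveira (2023) proposed the direct categorical counterpart of the ANM. In their *uniform channel model* (UCM), the cause permutes a fixed *probability mass function* (pmf) instead of shifting it. They proved that reversible UCMs have measure zero, and they applied the model to data through a likelihood-ratio test.

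That result does not say how much data the asymmetry takes to detect. The question is most pressing when the variables have many categories, as diagnoses, products, and words do. A table with $k$ categories per variable has $k^2$ cells, and estimating it takes order $k^2$ samples. Even an estimate of constant accuracy may not help, because the reverse model can fit to within $O(k^{-1/2})$ in total variation (Remark 5).

We know of no published sample complexity bound for the UCM, and there are few for other categorical models. Compton et al. (2020) orient a pair from $O(k^2\log k)$ samples when the structural function is uniformly random and the noise has bounded entropy. Chalupka et al. (2016) and Le Priol et al. (2021) study Dirichlet priors on both cause and mechanism, under which the marginals already reveal the direction. These analyses depend on the mechanism being random. Acharya et al. (2023) obtain tight bounds for arbitrary mechanisms, but they use interventions.

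Here the data are observational and the mechanism is arbitrary. As in the original UCM, there is no confounding, selection, or feedback. The only random ingredient of the model is a small perturbation of the cause pmf, in the spirit of smoothed analysis (Spielman and Teng, 2004). Our contributions are the following:

- A linear-time test of channel uniformity whose level is guaranteed for all alphabets, marginals, and sample sizes.
- A proof that $O(k^{7/4})$ samples suffice for this test to reject the anticausal direction, for every nondegenerate mechanism, uniform or not.
- A proof that every procedure needs $\Omega(k^{7/4})$ samples to orient a UCM.
- A proof that the saving is due to the ICM: if one assumes only that the reverse model is a constant distance away, no exponent below $2$ works for all such constants.

The test builds on collision and coincidence counts (Goldreich and Ron, 2000; Paninski, 2008). The lower bounds use moment matching (Raskhodnikova et al., 2009; Valiant, 2011; Wu and Yang, 2016) and the second-moment method (Ingster and Suslina, 2003). The closest technical precedent for Theorem 9 is the comparison of a randomly permuted vector with an independent one by Han and Niles-Weed (2024). We need a different comparison, in which the permutations are not uniformly distributed and the leading discrepancies are cancelled by design.

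Section 2 sets up the model and Section 3 describes the test. Section 4 gives the matching bounds, and Section 5 concludes. The two main proofs are in the appendices.

## 2. Uniform Channel Models with a Perturbed Cause

### 2.1 Channels and Uniformity

Let $X\in\mathcal X$ and $Y\in\mathcal Y$, with $|\mathcal X|,|\mathcal Y|\le k$. The channel $\boldsymbol\theta^{X\to Y}$ is the matrix with entries $\theta^{X\to Y}_{x,y}=p_{Y|X}(y|x)$, where categories of probability zero are omitted. We observe $N$ independent samples of $(X,Y)$. We write TV for total variation distance and $s_+=\max(s,0)$.

**Definition 1 (Uniform channel; Figueiredo and Oliveira, 2023).** The channel $\boldsymbol\theta^{X\to Y}$ is a *uniform channel* (UC) if $\theta^{X\to Y}_{x,y}=\gamma_{\sigma_x(y)}$ for some pmf $\boldsymbol\gamma$ and permutations $\sigma_x$ of $\mathcal Y$. The joint pmf is then a *UCM from $X$ to $Y$*.

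Cyclic ANMs and finitely supported integer ANMs are special cases.

### 2.2 Distance from the Reverse Model Is Not Enough

A first attempt at a finite-sample theory would assume that the joint pmf is far from every UCM in the reverse direction. This saves almost nothing over estimating the whole table.

**Proposition 2.** *For every integer $r\ge1$ there are $\varepsilon_r,c_r>0$ with the following property. Let $k$ be a multiple of $2(r+1)$ and $N\le c_rk^{2-2/(r+1)}$. Then every orientation rule errs with probability at least $0.49$ on some UCM at TV distance at least $\varepsilon_r$ from all UCMs in the opposite direction.*

**Proof.** Let $L=r+1$, and let $u$ be a pmf with $L$ distinct positive entries. Slightly change the constant term of $\prod_i(z-u_i)$ and call the new roots $v$. Then $v$ is a pmf that is not a permutation of $u$, and all symmetric polynomials of degree at most $r$ agree on $u$ and $v$.

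Divide the table into $L\times L$ tiles of equal mass. In the left half, make entry $(i,j)$ of each tile proportional to $u_{\pi(i+j \bmod L)}$, with an independent uniform permutation $\pi$ for each tile. In the right half, use $v$ instead. The rows form a UC and both marginals are uniform. Half of the columns consist of copies of $u$, and half of copies of $v$. By the triangle inequality, the distance to any reverse UCM is at least $\varepsilon_r=\frac14\min_\sigma\mathrm{TV}(u,v\circ\sigma)$.

Each tile is a symmetric matrix, so transposing this random table only changes which tiles use $u$ and which use $v$. If a tile receives at most $r$ samples, the probability of any configuration of them is a symmetric polynomial of degree at most $r$, and is therefore the same for $u$ and $v$. The sample laws of the table and its transpose thus agree unless some tile receives more than $r$ samples. This has probability at most $(k/L)^2(NL^2/k^2)^{r+1}$, which is at most $0.02$ for small $c_r$. $\blacksquare$

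### 2.3 A Quantitative Form of the ICM

In the example above, the uniform cause pmf is tuned to the channel. We exclude such tuning by perturbing the cause after the channel has been fixed.

**Definition 3 (Perturbed cause).** Fix $\eta\in(0,1]$. Let $B(x,y)=b_x\theta^{X\to Y}_{x,y}$ be any joint pmf, called the *base model*. Draw $\xi_x$, $x\in\mathcal X$, independently and uniformly from $[1,1+\eta]$. The data are sampled from
$$P^\xi(x,y)=\frac{\xi_xb_x}{\sum_{x'}\xi_{x'}b_{x'}}\,\theta^{X\to Y}_{x,y}.$$

Neither $B$ nor $\xi$ is known to the analyst. The perturbation is drawn once for the whole dataset and leaves the mechanism unchanged. Models with cause $Y$ are defined by exchanging the variables.

**Definition 4 (Nondegeneracy).** The base model is *$\varepsilon$-nondegenerate* if it is at TV distance at least $\varepsilon$ from every pmf under which the variables are independent, and from every pmf under which the cause is a function of the effect.

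In both excluded situations, the reverse channel is a UC for every cause pmf, so no uniformity test can reject it. We place no other condition on the probabilities, which may vanish or differ by many orders of magnitude.

**Remark 5.** The perturbation need not move the joint pmf far from the reverse model. Take $b$ uniform and $Y=X+U \bmod k$, with $U$ uniform on $k/2$ values. Each row of $\boldsymbol\theta^{Y\to X}$ consists of $k/2$ independent uniform weights, normalized. After sorting, it is within expected distance $O(k^{-1/2})$ of a fixed pmf. The results below apply even though the distance to the reverse model tends to zero.

## 3. Testing Channel Uniformity from Sparse Data

Under a UC, a statistic that ignores the labels of $Y$ has the same distribution for every value of $X$. We compare two values of $X$ twice, on separate data, and check whether the two comparisons tend to agree. Let $\mathrm{clip}(s)=\max(-1,\min(1,s))$.

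> **Replication test for the direction $X\to Y$, with integer parameter $n$.**
>
> 1. Group the samples by their value of $X$. Split each group, in order of arrival, into *blocks* of $4n$ samples, and discard the remainder. Pair the blocks uniformly at random, dropping one if their number is odd. Let $J$ be the number of pairs.
> 2. From each half of each block, keep the first $\min(M,2n)$ samples, with a fresh $M\sim\mathrm{Poi}(n)$ each time. Call these a *batch*. If $y$ occurs $M_y$ times in a batch, record
> $$T=\#\{y:M_y\ge2\},\qquad K=\sum_yM_y(M_y-1).$$
> 3. For each pair of blocks, draw a comparator $D$. With probability $1/2$, it is $\mathrm{sign}(T-T')$. Otherwise, it is $\mathrm{clip}((K-K')/2^j)$, with $j$ uniform on $\{0,\dots,\lceil2\log_2k\rceil\}$. Primes refer to the second block.
> 4. For pair $i$, apply its comparator to the two first batches and to the two second batches. Let $Z_i$ be the product of the two results. Return
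> $$\mathtt p^{X\to Y}=\exp\Bigl(-\frac{(\sum_iZ_i)_+^2}{2\sum_iZ_i^2}\Bigr),$$
> with $\mathtt p^{X\to Y}=1$ if the denominator is zero.

The test takes $O(N+k)$ operations. It estimates neither $\boldsymbol\gamma$ nor the permutations. In particular, it avoids the alignment problem that arises when a cyclic UCM is fitted.

**Proposition 6.** *If $\boldsymbol\theta^{X\to Y}$ is a UC, then $\mathbb P[\mathtt p^{X\to Y}\le\delta]\le\delta$ for every pmf of $X$ and all $N$, $n$, and $\delta\in(0,1)$.*

**Proof.** Condition on the observed values of $X$, the pairing, and the comparators. The batches are independent. Since $(T,K)$ is invariant under relabeling, it has the same law in every batch. The comparators are antisymmetric, so the $Z_i$ are independent and symmetric. Now apply Hoeffding's inequality conditionally on the $|Z_i|$. $\blacksquare$

The next theorem concerns the anticausal direction. It does not require the causal channel to be uniform.

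**Theorem 7.** *For all $\varepsilon,\delta\in(0,1)$ and $\eta\in(0,1]$, there are constants $A,C,k_0$ such that the following holds whenever $k\ge k_0$, $n=\lceil Ak^{3/4}\rceil$, and $N\ge Ck^{7/4}$. For every $\varepsilon$-nondegenerate base model with cause $X$,*
$$\mathbb P[\mathtt p^{Y\to X}\le\delta]\ge1-\delta.$$
*The probability is over the perturbation, the sample, and the randomness of the test.*

Since $k$ is only an upper bound on the alphabet sizes, the condition $k\ge k_0$ excludes no model.

The proof is in Appendix A, and the exponent can be understood as follows. The perturbation makes the collision rates of two different rows of $\boldsymbol\theta^{Y\to X}$ differ by a relative amount of order at least $k^{-1/2}$. For a nearly flat row, a batch measures this rate with relative error $\sqrt k/n$. Each comparison then has a bias of order $n/k$, and each $Z_i$ has mean of order $(n/k)^2$. About $k$ pairs detect this mean once $(n/k)^2\gtrsim k^{-1/2}$, that is, once $n\gtrsim k^{3/4}$. Using both $T$ and $K$ lets the argument cover rows of any shape.

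## 4. Applying the UCM Principle with the Fewest Samples

### 4.1 Sufficiency

We use the decision scheme of Peters et al. (2011) and Figueiredo and Oliveira (2023). Run the test in both directions at level $\delta$. If exactly one direction is rejected, declare the other to be causal. Otherwise, make no decision.

**Corollary 8.** *Under the conditions of Theorem 7, the wrong direction is declared with probability at most $\delta$, whatever the mechanism. If the mechanism is a UC, the correct direction is declared with probability at least $1-2\delta$.*

**Proof.** Declaring the wrong direction requires that it not be rejected, which has probability at most $\delta$ by Theorem 7. For a UC, the correct direction is rejected with probability at most $\delta$ by Proposition 6. $\blacksquare$

For comparison, the likelihood-ratio statistic of Figueiredo and Oliveira (2023) always satisfies $G^2\le2N\log k$, because the uniform $\boldsymbol\gamma$ is a feasible fit. On a $k\times k$ table, it is referred to a $\chi^2$ law with $(k-1)^2$ degrees of freedom. If $N\le k^2/(5\log k)$, both of its $\mathtt p$-values tend to one, and the scheme makes no decision.

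### 4.2 Necessity

A procedure could also use the marginals, or look directly for traces of the perturbation. Neither improves the rate.

**Theorem 9.** *For every $\eta\in(0,1]$, there are $\varepsilon_0,c>0$ such that the following holds for all sufficiently large $k$ and all $N\le ck^{7/4}$. For every orientation rule, possibly randomized, there is an $\varepsilon_0$-nondegenerate base UCM, in one of the two directions, on which the rule fails to return the causal direction with probability at least $0.49$.*

The proof, in Appendix B, constructs a random UCM whose table of counts has almost the same law as its transpose. Forcing all rows to contain the same entries leaves traces in pairs and triples of observations from one row. The construction cancels these traces, so that only quadruples are informative.

Together, Corollary 8 and Theorem 9 give the main result.

> **For fixed $\eta\in(0,1]$, $\varepsilon\in(0,\varepsilon_0]$, and error probability in $(0,0.49)$, the minimax number of samples needed to orient a UCM with a perturbed cause is $\Theta(k^{7/4})$.**

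## 5. Conclusions

The causal direction of a UCM can be found from $O(k^{-1/4})$ observations per cell of a $k\times k$ table, and this rate is optimal. The gain over fitting the model comes from the ICM. A perturbation of the cause changes the repetition rates of the anticausal conditionals, and those rates can be compared long before the conditionals can be estimated.

The bounds are sharp in $k$. We have not optimized their dependence on $\varepsilon$, $\delta$, and $\eta$, or evaluated the test empirically. Failure to reject a direction does not certify that its channel is uniform; by Proposition 2, that takes more data. The optimal rates for very unequal alphabets and for the subclass of cyclic channels remain open.

## Appendix A. Proof of Theorem 7

In this appendix, $c,C>0$ may change from line to line. They depend only on $\varepsilon,\delta,\eta$, and not on $A$. Terms $o(1)$ refer to $k\to\infty$ with $A\ge1$ fixed, uniformly over all models.

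We use the inequality of Carbery and Wright (2001): if $\Pi$ is a nonzero polynomial of degree at most $d$ in a uniformly distributed point of a convex body, then
$$\mathbb P\bigl[|\Pi|\le s\,(\mathbb E\Pi^2)^{1/2}\bigr]\le C_d\,s^{1/d}\qquad(s>0),\tag{1}$$
with $C_d$ independent of the dimension.

For a pmf $u$ on $\mathcal X$, write $S_u=\sum_x\xi_xu_x$ and $u^\xi_x=\xi_xu_x/S_u$.

**Lemma 10.** *There is $A\ge1$ such that the following holds for large $k$ and $n=\lceil Ak^{3/4}\rceil$. Let $u,v$ be pmfs on $\mathcal X$ with $\mathrm{TV}(u,v)\ge\varepsilon$ and $\max_xu_x\le1-\varepsilon$. Let $Z$ be the statistic computed from one block drawn from $u^\xi$ and one drawn from $v^\xi$. Then, with probability at least $1-\delta$ over $\xi$,*
$$\mathbb E[Z\mid\xi]\ge ck^{-1/2}.$$

**Proof.** Removing the cap $2n$ on the batch sizes changes $\mathbb E[Z\mid\xi]$ by $O(e^{-cn})$. We may therefore take the counts to be independent Poisson variables with means $nu^\xi_x$ and $nv^\xi_x$. Since the two comparisons are independent and identically distributed, $\mathbb E[Z\mid\xi]$ is the average of $(\mathbb E[D\mid\xi])^2$ over the choice of comparator. Let $\Delta=\|u-v\|_2$.

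**Case 1: $\Delta\ge k^{-2/5}$.** Put $\kappa=\|u\|_2^2+\|v\|_2^2\ge\Delta^2$. We first show that, with probability at least $1-\delta$,
$$\bigl|\|u^\xi\|_2^2-\|v^\xi\|_2^2\bigr|\ge c\kappa\Delta.\tag{2}$$
If $\max_xv_x>1-\varepsilon/16$, this always holds, because $\|v^\xi\|_2^2\ge1-\varepsilon/4$ and $\|u^\xi\|_2^2\le1-\varepsilon/2$.

Otherwise, consider the polynomial
$$\Pi=S_u^2S_v^2\bigl(\|u^\xi\|_2^2-\|v^\xi\|_2^2\bigr),$$
which has degree at most four in $\xi$. Fix $x$, and let
$$S=\sum_{x'\ne x}\xi_{x'}u_{x'},\qquad Q=\sum_{x'\ne x}\xi_{x'}^2u_{x'}^2.$$
Define $S',Q'$ likewise from $v$. Then $S,S'\in[\varepsilon/16,2]$. As a function of $\xi_x$, we have $\Pi=h_0+2h_1\xi_x+h_2\xi_x^2+h_3\xi_x^3$, where
$$h_0=QS'^2-Q'S^2,\qquad h_1=QS'v_x-Q'Su_x,\qquad h_2=Qv_x^2-Q'u_x^2+u_x^2S'^2-v_x^2S^2.$$
With $w_x=u_xS'-v_xS$, direct expansion gives
$$\begin{aligned}
u_xh_0-Sh_1&=QS'w_x,\\
v_xh_0-S'h_1&=Q'Sw_x,\\
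S'^2h_2-v_x^2h_0&=(S'^2-Q')(u_xS'+v_xS)\,w_x.
\end{aligned}$$
The first two identities bound $(Q+Q')|w_x|$, and the third then bounds $(u_x+v_x)|w_x|$. Since $\kappa\le Q+Q'+u_x+v_x$,
$$\kappa|w_x|\le C\bigl((u_x+v_x)|h_0|+|h_1|+|h_2|\bigr).\tag{3}$$

By equivalence of norms on cubic polynomials, $h_0^2\le C\,\mathbb E_{\xi_x}\Pi^2$ and $h_1^2+h_2^2\le C\operatorname{Var}_{\xi_x}\Pi$. Each term in the orthogonal (Hoeffding) decomposition of $\Pi$ involves at most four variables, so $\sum_x\mathbb E\operatorname{Var}_{\xi_x}\Pi\le4\,\mathbb E\Pi^2$. Also, $\mathbb Ew_x=(1+\eta/2)(u_x-v_x)$. Squaring (3), taking expectations, and summing over $x$ therefore gives $\kappa^2\Delta^2\le C\,\mathbb E\Pi^2$. Now (1) and $S_u,S_v\le2$ imply (2).

Fix $\xi$ satisfying (2), and let $m$ and $\sigma^2$ be the mean and variance of $K-K'$. For $M\sim\mathrm{Poi}(z)$, the variable $M(M-1)$ has mean $z^2$, variance $2z^2+4z^3$, and fortieth central moment at most $C(z^2+z^{60})$. Since $n\sqrt\kappa\to\infty$, we have $1\le\sigma^2\le Cn^3\kappa^{3/2}$. Rosenthal's inequality gives $\mathbb E|K-K'-m|^{40}\le C\sigma^{40}$. By (2),
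$$|m|/\sigma\ge cn^{1/2}\kappa^{1/4}\Delta\ge cn^{1/2}\Delta^{3/2}\ge ck^{-0.225}.$$
Choose $j$ with $1\le2^j/(k^{0.01}(\sigma+|m|))<2$. It lies in the range used by the test, because $\sigma+|m|\le Cn^2$. Since $|\mathrm{clip}(s)-s|\le s^{40}$, this comparator satisfies
$$|\mathbb E[D\mid\xi]|\ge|m|/2^j-Ck^{-0.4}\ge ck^{-0.235}.$$
Hence $\mathbb E[Z\mid\xi]\ge ck^{-0.47}/\log k$, which suffices.

**Case 2: $\Delta<k^{-2/5}$.** Let $\tau=k^{-0.78}$ and $\Lambda=\{x:u_x+v_x\le\tau\}$. At most $2/\tau$ symbols lie outside $\Lambda$. They contribute at most $\Delta\sqrt{2/\tau}=o(1)$ to $\|u-v\|_1$, so
$$\sum_{x\in\Lambda}(u_x-v_x)_+\ge\varepsilon/2,\qquad\sum_{x\in\Lambda}(v_x-u_x)_+\ge\varepsilon/2.\tag{4}$$

Condition throughout on the $\xi_x$ with $x\notin\Lambda$. Put
$$\bar S_u=\mathbb ES_u,\qquad s_u=S_u/\bar S_u-1,\qquad z_x=nu_x/\bar S_u,$$
and define $\bar S_v,s_v,z_x'$ likewise from $v$. The Poisson means in the first block are $\xi_xz_x/(1+s_u)$. Let
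$$f(z)=1-(1+z)e^{-z},\qquad g(z)=zf'(z)=z^2e^{-z}.$$
Then $f(z)=\mathbb P[\mathrm{Poi}(z)\ge2]$ and $f(1-f)\le2g$. Set $V_u=\mathbb E\sum_xg(\xi_xz_x)$, define $V_v$ likewise, and let $V=V_u+V_v$. On $\Lambda$ we have $z_x,z_x'\le n\tau=o(1)$. Thus (4) and Cauchy–Schwarz give
$$V\ge cn^2/k\ge cA^2\sqrt k.\tag{5}$$

We have $\mathbb Es_u^2\le\tau$. Since $0\le g\le1$, we also have $\operatorname{Var}\sum_xg(\xi_xz_x)\le V$. By Chebyshev's inequality and (5), with probability $1-o(1)$,
$$|s_u|\le k^{-0.38},\qquad\Bigl|\sum_xg(\xi_xz_x)-V_u\Bigr|\le k^{-0.2}V,\tag{6}$$
and the same holds for $v$.

For $|s|\le k^{-0.38}$, the identity $f(z/(1+s))=f(z)-\int_0^{\log(1+s)}g(ze^{-t})\,dt$ yields
$$f\Bigl(\frac z{1+s}\Bigr)=f(z)-sg(z)+O\bigl(s^2g(z)\log k+k^{-5}\bigr),\qquad g\Bigl(\frac z{1+s}\Bigr)\le2g(z)+k^{-5}.$$
Indeed, over the range of integration, $g(ze^{-t})=g(z)(1+O(|s|\log k))$ if $z\le10\log k$, and $g(ze^{-t})\le k^{-5}$ otherwise.

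Let $m$ and $\sigma^2$ now denote the mean and variance of $T-T'$ given $\xi$. On the event (6), these estimates give $\sigma^2\le CV$ and
$$m=\sum_x\bigl[f(\xi_xz_x)-f(\xi_xz_x')\bigr]-s_uV_u+s_vV_v+o(V/\sqrt k).$$
We rewrite this as
$$m=\text{const}+\sum_{x\in\Lambda}(q_x\xi_x^2-l_x\xi_x)+\sum_{x\in\Lambda}(r_x-\mathbb Er_x)+o(V/\sqrt k),\tag{7}$$
where
$$q_x=\frac{z_x^2-z_x'^2}2,\qquad l_x=\frac{V_u}{\bar S_u}u_x-\frac{V_v}{\bar S_v}v_x,\qquad r_x=\int_{\xi_xz_x'}^{\xi_xz_x}t(e^{-t}-1)\,dt.$$

Let $\Gamma^2=\sum_{x\in\Lambda}(q_x^2+l_x^2)$. The larger of $V_u/\bar S_u$ and $V_v/\bar S_v$ is at least $V/4$. The corresponding inequality in (4) gives $\sum_{x\in\Lambda}|l_x|\ge\varepsilon V/8$, so $\Gamma\ge cV/\sqrt k$.

The quadratic polynomial in (7) has variance at least $c\Gamma^2$, because $1,t,t^2$ are linearly independent on $[1,1+\eta]$. The $r_x$ are independent and satisfy $|r_x|\le8n\tau|q_x|$, so their centered sum has standard deviation $o(\Gamma)$. Apply (1) to the polynomial, including its constant term. With probability at least $1-\delta$, we obtain $|m|\ge cV/\sqrt k$ and $\sigma^2\le CV$. By (5),
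$$|m|\ge cA^2,\qquad|m|/\sigma\ge ck^{-1/4}.\tag{8}$$

Take $D=\mathrm{sign}(T-T')$, and suppose by symmetry that $m>0$. Then $\mathbb E[D\mid\xi]\ge1-2\,\mathbb P[T-T'\le0\mid\xi]$. If $m\ge2\sigma$, this is at least $1/2$ by Chebyshev's inequality. Otherwise, apply the Berry–Esseen theorem to the independent signed Bernoulli terms of $T-T'$ to get
$$\mathbb E[D\mid\xi]\ge(c_0m-C_0)/\sigma,$$
with absolute constants $c_0,C_0>0$. By (8), we can choose $A$ so that $c_0m\ge2C_0$. Then $\mathbb E[D\mid\xi]\ge ck^{-1/4}$, and the lemma follows. $\blacksquare$

**Proof of Theorem 7.** Let $\alpha$ be the $Y$-marginal of $B$, and let $u^y=B(\cdot\mid y)$. Nondegeneracy gives
$$\sum_y\alpha_y\bigl(1-\max_xu^y_x\bigr)\ge\varepsilon,\qquad\sum_{y'}\alpha_{y'}\mathrm{TV}(u^y,u^{y'})=\mathrm{TV}(B,u^y\otimes\alpha)\ge\varepsilon\quad\text{for each }y.$$
Hence the pairs $(y,y')$ that satisfy the hypotheses of Lemma 10 with parameter $\varepsilon/2$ have $\alpha\otimes\alpha$-mass at least $\varepsilon^2/4$.

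Under $P^\xi$, the law of $X$ given $y$ is $(u^y)^\xi$, and the $Y$-marginal satisfies $P^\xi_Y\ge\alpha/2$. Apply Lemma 10 with parameters $\varepsilon/2$ and $\delta/4$, and call a pair *good* if its conclusion holds. By Markov's inequality, with probability at least $1-\delta/2$, the good pairs have $P^\xi_Y\otimes P^\xi_Y$-mass at least $\rho=\varepsilon^2/32$. Fix such a $\xi$.

Let $N\ge4Lnk$, for a constant $L\ge16/\rho$. At most a fraction $1/L$ of the sample is left outside the blocks. The empirical pmf of $Y$ has expected TV error at most $\sqrt{k/N}=o(1)$. So, with probability $1-o(1)$, at least a fraction $\rho/2$ of all pairs of distinct blocks are good.

There are $J\ge Lk/4$ matched pairs. The indicators that two given matched pairs are good have covariance $O(1/J)$. By Chebyshev's inequality, at least $\rho J/4$ matched pairs are good with probability $1-o(1)$.

Given the values of $Y$ and the pairing, the $Z_i\in[-1,1]$ are independent. All their means are nonnegative, being averages of squares. Therefore
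$$\mathbb E\sum_iZ_i\ge cJ/\sqrt k\ge c\sqrt{LJ}.$$
For a large enough constant $L$, Hoeffding's inequality gives $\sum_iZ_i\ge\sqrt{2J\log(1/\delta)}$ with probability at least $1-\delta/4$. Since $\sum_iZ_i^2\le J$, this implies $\mathtt p^{Y\to X}\le\delta$. The total failure probability is at most $3\delta/4+o(1)$. $\blacksquare$

## Appendix B. Proof of Theorem 9

Here $c,C>0$ depend only on $\eta$, and $k$ is large. Let $\lambda=\lambda_0k^{-1/4}$, where $\lambda_0\in(0,1]$ is a constant chosen at the end.

We construct a random base UCM and a table of Poisson counts from its perturbation, with cell means of order $\lambda$. Let $\mathsf F$ be the law of this table and $\mathsf F^\top$ the law of its transpose. We will show that
$$\mathrm{TV}(\mathsf F,\mathsf F^\top)\le C\lambda_0^2+o(1).\tag{9}$$

### B.1 Ingredients

**Weights.** Let $\xi,\zeta_1,\zeta_2$ be independent on $[1,1+\eta]$, with densities proportional to $1$, $t^{-1}$, and $t^{-2}$, respectively. Put $a=\xi\zeta_1\zeta_2\in[1,8]$. Then
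$$\mathbb E[\zeta_1^2\zeta_2\mid a]=a,\qquad\mathbb E[\zeta_1^2\zeta_2^4\mid a]=a^2.\tag{10}$$
To see this, let $\psi$ be bounded. Exchanging $\xi$ with $\zeta_1$ in the integral for $\mathbb E[a\psi(a)]$ gives the first identity. Exchanging $\xi$ with $\zeta_2$ in the integral for $\mathbb E[a^2\psi(a)]$ gives the second. Thus the base model can use unbiased estimates of $a$ and $a^2$ without depending on $\xi$.

**Channel entries.** Let $m_j=\int_1^2t^j\,dt$ and $M_j=m_j\,\mathbb Ea^j$. For a finite set $\mathcal V\subset[1,16]$ and $p\in\mathbb C^{\mathcal V}$, write $\mu_j(p)=\sum_vv^jp_v$. We can choose $\mathcal V$ and pmfs $p(a)$ on it, measurable in $a\in[1,8]$, such that
$$p_v(a)\ge c,\qquad\mu_j(p(a))=a^jm_j\quad(0\le j\le8).$$
Indeed, $(a^jm_j)_{j=1}^8$ is the moment vector of a law with infinite support in $[1,16]$. It is therefore interior to the convex hull of the moment curve. These vectors form a compact set, so they are all interior to the hull of finitely many points of the curve. Being interior leaves room to give every one of those points a fixed positive weight.

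Since $|\mathcal V|\ge9$, there are also $d_1,d_2\in\mathbb R^{\mathcal V}$ with $\mu_i(d_j)=\mathbf 1\{i=j\}$ for $0\le i\le8$.

**Corrections.** Let $\Sigma(a)=\operatorname{diag}p(a)-p(a)p(a)^\top$ and $\Sigma=\mathbb E\Sigma(a)$. Fix $v_0\in\mathcal V$. The quadratic form $\Sigma$ is positive definite on $\mathcal T=\{t\in\mathbb R^{\mathcal V}:t_{v_0}=0\}$. Let $\mathcal N$ be the Gaussian law on $\mathcal T$ with density proportional to $e^{-t^\top\Sigma t/2}$. For $j=1,2$, define
$$\kappa_j(a,t)=\mu_j(\Sigma(a)t),\qquad\bar\kappa_j(t)=\mu_j(\Sigma t)/M_j.$$
For $t\sim\mathcal N$ and any $\phi\in\mathbb R^{\mathcal V}$, we have $\mathbb E[(\phi^\top\Sigma t)\,t]=\phi-\phi_{v_0}\mathbf 1$. Taking $\phi_v=v^2/M_2-2v/M_1$ gives
$$\mathbb E_t\bigl[\kappa_1(a,t)\,(\bar\kappa_2(t)-2\bar\kappa_1(t))\bigr]=\operatorname{Cov}_{w\sim p(a)}(w,\phi_w)=a\rho(a),\tag{11}$$
where
$$\rho(a)=\rho_1a+\rho_2a^2,\qquad\rho_1=-\frac{2(m_2-m_1^2)}{M_1},\qquad\rho_2=\frac{m_3-m_1m_2}{M_2}.$$

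Put $s_0=\mathbb E[a\rho(a)]/M_1$ and $\omega=(2s_0-1)m_2$. For $r\in\mathbb R$, $G\in\mathcal T$, and $g=\pm1$, define
$$\begin{aligned}
R(r,a)&=ra\,d_1+\omega a^2d_2,\\
\Delta(a,G,g)&=\sum_{j=1}^2\bigl[\kappa_j(a,G)-\bar\kappa_j(G)a^jm_j\bigr]d_j+g\bigl[a\rho(a)-s_0am_1\bigr]d_1,\\
s(G,g)&=\bar\kappa_1(G)+gs_0.
\end{aligned}$$
Both vectors have entries summing to zero, and $\mathbb E_a\Delta(a,G,g)=0$.

### B.2 Three Random Tables

Draw the following variables independently for the $k$ rows and $k$ columns.

- For column $y$, draw a copy $a_y'$ of $a$ and a uniform sign $g_y'$.
- For row $x$, draw a copy $(\xi_x,\zeta_{1x},\zeta_{2x})$ of $(\xi,\zeta_1,\zeta_2)$ and a uniform sign $g_x$. Also draw $G_x\in\mathcal T$ from a fixed bounded symmetric law with the same covariance as $\mathcal N$.

Set $a_x=\xi_x\zeta_{1x}\zeta_{2x}$ and $r_x=\rho_1\zeta_{1x}^2\zeta_{2x}+\rho_2\zeta_{1x}^2\zeta_{2x}^4$. By (10), $\mathbb E[r_x\mid a_x]=\rho(a_x)$. Let
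$$p_{xy}=p(a_y')+g_y'R(r_x,a_y')/\sqrt k.$$
Let $h$ be an integer vector with sum $k$, obtained by rounding $\sum_yp(a_y')$. For large $k$, all the perturbed pmfs used below have entries at least $c$.

**The table $\mathsf F$.** In row $x$, draw $w_{xy}\in\mathcal V$ independently from
$$\pi_{xy}=p_{xy}+\Delta(a_y',G_x,g_x)/\sqrt k,$$
conditioned on the row having histogram $h$. This conditioning is done with all the earlier variables held fixed. Put $\beta_x=1+s(G_x,g_x)/\sqrt k$, and draw $N_{x,y}\sim\mathrm{Poi}(\lambda a_x\beta_xw_{xy})$ independently.

All rows of $w$ have the same histogram, so $\theta^{X\to Y}_{x,y}\propto w_{xy}$ is a UC. Take $b_x\propto\zeta_{1x}\zeta_{2x}\beta_x$. This base model is independent of $\xi$, and the Poisson means are proportional to $P^\xi(x,y)$, as Definition 3 requires.

**The table $\mathsf R_1$.** Draw the $w_{xy}$ independently from $p_{xy}+g_xR(\rho(a_y'),a_y')/\sqrt k$, with no conditioning. Then draw $N_{x,y}\sim\mathrm{Poi}(\lambda a_xw_{xy})$.

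**The table $\mathsf R_0$.** Proceed as for $\mathsf R_1$, with $r_x$ replaced by $\rho(a_x)$.

### B.3 Three Elementary Facts

For a positive pmf $q$ and a complex measure $f$ on the same countable set, let $\|f\|_q^2=\sum_n|f(n)|^2/q(n)$.

First, the Poisson law has the expansion
$$\mathrm{Poi}(z)=\sum_{j\ge0}z^je_j,\qquad e_j(n)=\frac{(-1)^{j-n}}{n!\,(j-n)!}\,\mathbf 1\{n\le j\}.$$
For $j\ge1$, the measure $e_j$ has total mass zero and $\ell_1$ norm $2^j/j!$. If $q$ is a mixture of Poisson laws with means in $[\lambda,C\lambda]$, then $q(n)\ge c\lambda^n/n!$. Hence
$$\|e_0\|_q=1+O(\lambda),\qquad\|e_j\|_q\le C(2/\lambda)^{j/2}.\tag{12}$$

Second, let $f_1,\dots,f_k$ have total mass zero, and regard $f=(f_i)$ as a vector with $\|f\|^2=\sum_i\|f_i\|_{q_i}^2$. Expand $\bigotimes_i(q_i+f_i)=\sum_Sf_S$, where $f_S$ has factor $f_i$ for $i\in S$ and $q_i$ otherwise. Terms with different $S$ lie in orthogonal subspaces for the norm of $\bigotimes_iq_i$. If $\mathcal L$ is an integral or a derivative with respect to parameters of $f$, then
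$$\sum_{|S|=\ell}\|\mathcal Lf_S\|^2\le\frac1{\ell!}\|\mathcal Lf^{\otimes\ell}\|^2,\tag{13}$$
because each $S$ occurs $\ell!$ times among the components of $f^{\otimes\ell}$.

Third, suppose the $f_i$ are real and $|f_i|\le Cq_i/\sqrt k$ pointwise. The inequality of arithmetic and geometric means gives
$$\tfrac12\bigotimes_i(q_i+f_i)+\tfrac12\bigotimes_i(q_i-f_i)\ge(1-C^2/k)^{k/2}\bigotimes_iq_i\ge c\bigotimes_iq_i.\tag{14}$$

### B.4 Comparing the Tables

**Lemma 11.** $\mathrm{TV}(\mathsf R_0,\mathsf R_0^\top)=o(1)$.

**Proof.** Given all the $(a_x,g_x)$ and $(a_y',g_y')$, the cells are independent. The $j$th moment of the Poisson mean in cell $(x,y)$ is $(\lambda a_xa_y')^j$ times
$$\begin{cases}
m_1+\bigl(g_y'\rho(a_x)+g_x\rho(a_y')\bigr)/\sqrt k,&j=1,\\
m_2+\omega(g_x+g_y')/\sqrt k,&j=2,\\
m_j,&3\le j\le8.
\end{cases}$$
These expressions are symmetric in the row and column variables, which have the same law. By the Poisson expansion, exchanging their roles changes the law of each cell by $O(\lambda^9)$ in TV. The total change is $O(k^2\lambda^9)=o(1)$. $\blacksquare$

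**Lemma 12.** $\mathrm{TV}(\mathsf R_1,\mathsf R_0)\le C\lambda_0^2$.

**Proof.** Condition on all the $a_x$, $g_x$, and $a_y'$. The $r_x$ are then independent and bounded, with means $\bar r_x=\rho(a_x)$. Given $r=(r_x)$, the columns are independent, and column $y$ has law
$$H_y(r)=\tfrac12\bigotimes_x(q_x+f_x)+\tfrac12\bigotimes_x(q_x-f_x).$$
Here $q_x$ is the law of $N_{x,y}$ with $g_y'$ set to zero, and
$$f_x=k^{-1/2}\sum_vR(r_x,a_y')_v\,\mathrm{Poi}(\lambda a_xv).$$

By (12), $\|f\|\le C\sqrt\lambda$, and the derivative of $f$ along any unit vector in $r$ has norm at most $C\sqrt{\lambda/k}$. Only sets $S$ of even size contribute to $H_y$. By (13), the corresponding derivative of $H_y$ has squared norm at most
$$\sum_{\ell\ge2}\frac{\ell^2}{\ell!}(C\lambda)^{\ell-1}\,\frac{C\lambda}k\le\frac{C\lambda^2}k.$$
By (14), the same bound holds, up to a constant, in the norm of $H_y(\bar r)$. So $H_y$ is $(C\lambda/\sqrt k)$-Lipschitz in that norm, and $\|H_y(r)-H_y(\bar r)\|\le C\lambda$.

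Let $r'$ be an independent copy of $r$, and put
$$U_y(r,r')=\bigl\langle H_y(r)-H_y(\bar r),\,H_y(r')-H_y(\bar r)\bigr\rangle_{H_y(\bar r)}.$$
The conditional laws of the two tables satisfy
$$1+\chi^2(\mathsf R_1\|\mathsf R_0)=\mathbb E\prod_y(1+U_y)\le\mathbb E\exp\sum_yU_y,$$
since the factors $1+U_y$ are nonnegative. For fixed $r'$, the function $\sum_yU_y$ is affine in each $r_x$ and vanishes at $\bar r$, so it has mean zero. It is also $C\lambda^2\sqrt k$-Lipschitz.

A separately convex $L$-Lipschitz function $\Phi$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^{\Phi-\mathbb E\Phi}\le e^{CL^2}$, with an absolute constant (Ledoux, 1997). After rescaling the $r_x$, this gives $1+\chi^2\le e^{C\lambda^4k}=e^{C\lambda_0^4}$. The lemma follows from $\mathrm{TV}\le\sqrt{\chi^2}$. $\blacksquare$

**Lemma 13.** $\mathrm{TV}(\mathsf F,\mathsf R_1)\le C\lambda_0^2+o(1)$.

**Proof.** Put $\epsilon_k=(\log k)/\sqrt k$. With probability $1-o(1)$, the column variables satisfy
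$$\frac1k\sum_y\Sigma(a_y')=\Sigma+O(\epsilon_k),\qquad\sum_y\pi_{xy}=h+O(\log k),\tag{15}$$
simultaneously for all values of the row variables. This follows from Chebyshev's inequality applied to finitely many sums of bounded, independent, centered variables, using $\mathbb E_a\Delta=0$ and $\mathbb Eg_y'=0$.

Fix such column variables. The rows are then independent under both laws. Fix also $(a_x,r_x)$, which has the same distribution in both constructions. Drop the index $x$ and write $\lambda'=\lambda a_x$. Let $F$ and $F'$ be the laws of this row under $\mathsf F$ and $\mathsf R_1$. It suffices to prove
$$\chi^2(F\|F')\le C(\lambda^4+\lambda\epsilon_k^2).\tag{16}$$
Indeed, summing over the rows then bounds the Kullback–Leibler divergence by $C\lambda_0^4+o(1)$, and Pinsker's inequality gives the lemma.

Write
$$q(p,\beta)=\sum_vp_v\,\mathrm{Poi}(\lambda'\beta v)=\sum_{j\ge0}(\lambda'\beta)^j\mu_j(p)\,e_j,\qquad q_y=q(p_y,1).$$
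All norms below are relative to the $q_y$ and their products. By (14), $\chi^2(F\|F')\le C\|F-F'\|^2$.

*Step 1: conditioning as a complex mixture.* Let $\varphi_y(\vartheta)=\sum_v\pi_{y,v}e^{\mathrm i\vartheta_v}$. Given $(G,g)$, Fourier inversion expresses the law of the row as
$$\frac{\int e^{-\mathrm i\langle\vartheta,h\rangle}\bigotimes_yq(\pi_ye^{\mathrm i\vartheta},\beta)\,d\vartheta}{\int e^{-\mathrm i\langle\vartheta,h\rangle}\prod_y\varphi_y(\vartheta)\,d\vartheta}.$$
The integrals are over $\mathcal T\cap[-\pi,\pi]^{\mathcal V}$, and $\pi_ye^{\mathrm i\vartheta}$ is an entrywise product.

Since $\pi_{y,v}\ge c$, we have $|\varphi_y(\vartheta)|\le e^{-c|\vartheta|^2}$. Choose a constant $\vartheta_0>0$ such that $|\varphi_y-1|\le1/2$ for $|\vartheta|\le\vartheta_0$. For $|\vartheta|>\vartheta_0$, (12) gives
$$\|q(\pi_ye^{\mathrm i\vartheta},\beta)\|\le|\varphi_y(\vartheta)|+C\sqrt\lambda\le1-c.$$
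That region therefore contributes $O(e^{-ck})$ to both integrals.

In the remaining region, put $\vartheta=t/\sqrt k$. Taylor expansion of $\log\varphi_y$ and (15) give
$$e^{-\mathrm i\langle\vartheta,h\rangle}\prod_y\varphi_y(\vartheta)=\exp\bigl(-\tfrac12t^\top\Sigma t+O(\epsilon_k(1+|t|^3))\bigr).$$
Both this function and $e^{-t^\top\Sigma t/2}$ have modulus at most $e^{-c|t|^2}$. Since $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$, they differ by at most $C\epsilon_ke^{-c|t|^2}$. In particular,
$$\mathbb P[\text{the unconditioned row has histogram }h]\ge ck^{-(|\mathcal V|-1)/2}.\tag{17}$$

Consequently, up to an error of norm $O(e^{-ck})$,
$$F=\mathbb E_{G,g}\int\bigotimes_y(q_y+f_y)\,\nu_{G,g}(dt),\qquad f_y=q\Bigl(\frac{\pi_ye^{\mathrm it/\sqrt k}}{\varphi_y(t/\sqrt k)},\beta\Bigr)-q_y.\tag{18}$$
Here $\nu_{G,g}$ is a complex measure of total mass exactly one, supported on $|t|\le\vartheta_0\sqrt k$. Its density differs from that of $\mathcal N$ by at most $C\epsilon_ke^{-c|t|^2}$. Each $f_y$ has total mass zero.

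*Step 2: linearization.* We have
$$\frac{\pi_ye^{\mathrm it/\sqrt k}}{\varphi_y(t/\sqrt k)}=p_y+\frac{\Delta(a_y',G,g)+\mathrm i\Sigma(a_y')t}{\sqrt k}+O\Bigl(\frac{1+|t|^2}k\Bigr).$$
Define $f^\circ_y=k^{-1/2}\sum_{j\ge1}\lambda'^j\delta_j(a_y')e_j$, where
$$\delta_j(a)=\mu_j\bigl(\Delta(a,G,g)+\mathrm i\Sigma(a)t\bigr)+j\,s(G,g)\,\mu_j(p(a)).$$
The vector $f^\circ$ is linear in $(G,g,t)$. By (12),
$$\|f\|+\|f^\circ\|\le C\sqrt\lambda\,(1+|t|),\qquad\|f-f^\circ\|\le C\sqrt{\lambda/k}\,(1+|t|^2).\tag{19}$$

For the other row law, we have exactly $F'=\mathbb E_g\bigotimes_y(q_y+\tilde f_y)$. Here $\tilde f$ has the same form as $f^\circ$, with $\tilde\delta_j(a)=g\,\mu_j(R(\rho(a),a))$ in place of $\delta_j(a)$.

*Step 3: cancellation.* Substituting the definitions gives
$$\begin{aligned}
\delta_1(a)&=\kappa_1(a,G)+\mathrm i\kappa_1(a,t)+ga\rho(a),&\tilde\delta_1(a)&=ga\rho(a),\\
\delta_2(a)&=\kappa_2(a,G)+\mathrm i\kappa_2(a,t)+\bigl[2gs_0-\bar\kappa_2(G)+2\bar\kappa_1(G)\bigr]a^2m_2,&\tilde\delta_2(a)&=g\omega a^2.
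\end{aligned}$$
Let $t\sim\mathcal N$ be independent of $(G,g)$. Since $G$ and $t$ have the same covariance and $\mathrm i^2=-1$, the products $\kappa_i\kappa_j$ cancel in expectation. Using (11), for all $a,a'$,
$$\begin{aligned}
\mathbb E[\delta_1(a)\delta_1(a')]&=a\rho(a)\,a'\rho(a')=\mathbb E[\tilde\delta_1(a)\tilde\delta_1(a')],\\
\mathbb E[\delta_1(a)\delta_2(a')]&=a\rho(a)\,(2s_0-1)m_2a'^2=\mathbb E[\tilde\delta_1(a)\tilde\delta_2(a')].
\end{aligned}\tag{20}$$

*Step 4: summing the orders.* Put
$$E_\ell=\Bigl\|\mathbb E_{G,g}\int f^{\otimes\ell}\,d\nu_{G,g}-\mathbb E_g\tilde f^{\otimes\ell}\Bigr\|.$$
By (13) and (18), $\|F-F'\|^2\le2\sum_{\ell\ge1}E_\ell^2/\ell!+O(e^{-ck})$.

For $\ell\ge4$, (19) and the Gaussian tails of $|\nu_{G,g}|$ give $E_\ell\le(C\lambda\ell)^{\ell/2}$. These orders contribute $O(\lambda^4)$ in total.

For $\ell\le3$, replacing $f$ by $f^\circ$ and $\nu_{G,g}$ by $\mathcal N$ changes $E_\ell$ by $O(\sqrt\lambda\,\epsilon_k)$. After this replacement, the orders $\ell=1$ and $\ell=3$ vanish by symmetry. For $\ell=2$, the $(y,y')$ component of the difference is
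$$\frac1k\sum_{i,j\ge1}\lambda'^{\,i+j}\,\mathbb E\bigl[\delta_i(a_y')\delta_j(a_{y'}')-\tilde\delta_i(a_y')\tilde\delta_j(a_{y'}')\bigr]\,e_i\otimes e_j.$$
By (20), the terms with $i+j\le3$ are zero. By (12), the rest has norm $O(\lambda^2/k)$. The $k^2$ components thus have total squared norm $O(\lambda^4)$. This proves (16). $\blacksquare$

### B.5 Completing the Proof

Lemmas 11–13 and the triangle inequality give (9).

Next we check nondegeneracy. All entries of the base model $B$ are of order $k^{-2}$. A pmf under which $X$ is a function of $Y$ occupies at most $k$ cells, so it is at distance $1-O(1/k)$ from $B$.

Before conditioning on the histograms, any two rows of $w$ differ in at least $ck$ positions, except with probability $e^{-ck}$. By (17) and a union bound, this holds for all pairs of conditioned rows with probability $1-o(1)$. Any two channel rows are then at TV distance at least $c$. If $B$ is within distance $d$ of a product pmf, the triangle inequality gives
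$$\sum_{x,x'}b_xb_{x'}\,\mathrm{TV}\bigl(\boldsymbol\theta^{X\to Y}_x,\boldsymbol\theta^{X\to Y}_{x'}\bigr)\le4d.$$
Hence $B$ is $\varepsilon_0$-nondegenerate with probability $1-o(1)$, for some $\varepsilon_0>0$ depending only on $\eta$.

Finally, the Poisson means sum to at least $\lambda k^2/2$. With probability $1-o(1)$, the table therefore contains at least $\lambda_0k^{7/4}/4$ observations. Given the model and the total count, these observations, taken in random order, are independent draws from $P^\xi$. So any rule using $N\le\lambda_0k^{7/4}/4$ samples can be simulated from the table, up to an error probability of $o(1)$.

Choose between the construction and its transpose with a fair coin. By (9), the rule fails with average probability at least $1/2-C\lambda_0^2-o(1)$. The same bound holds after conditioning on nondegeneracy, which is an event independent of $\xi$. For small $\lambda_0$ and large $k$, the bound exceeds $0.49$. Some $\varepsilon_0$-nondegenerate base UCM, in one of the two directions, therefore has failure probability at least $0.49$. $\blacksquare$
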